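\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{{\em Proof. }}{\hfill $\Box$ \vspace{1em}}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Pro}{{\mathbb P}}
\newcommand{\Cov}{{\mathbb C}{\rm ov}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\epsilon}

\begin{document}
\title{The probability that a deep neural network fails to be noise sensitive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep networks of width $n$ with Gaussian weights and sign activations are quenched noise sensitive, both without biases \cite{JSZ} and with Gaussian biases of variance $c_nn$ \cite{J}. We determine how rare the exceptions are, for uniform inputs and all subexponential depths of larger order than $n\log n$. If $c_n\to0$, the probability of an exception is
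$\exp(-(\kappa+o(1))\,n\log(n\wedge c_n^{-1}))$, where $\kappa=0.6106\ldots$ is explicit. If $c_n$ is a positive constant, it is $e^{-\Theta(n)}$. Thus the bias sets the large deviation speed, and the depth does not enter. The same asymptotics hold for the probability of approximating majority. For $c_n\to0$, we deduce that the Bayesian posterior jumps from chance level to perfect prediction of majority at an explicit sample size of order at most $n\log n$.
\end{abstract}

\section{Introduction}

The starting point of this paper is a comparison of two results on random deep neural nets (DNNs). Jonasson, Steif and Zetterqvist \cite{JSZ} proved that a DNN with sign activations and no biases is noise sensitive with probability tending to one, and Jonasson \cite{J} proved the same with biases. So quenched noise sensitivity does not tell the two models apart. We ask how unlikely it is that the network is {\em not} noise sensitive, and whether the bias matters for that. The question has a statistical meaning: a Bayesian learner can arrive at a robust classifier only when the data outweigh the prior improbability of such classifiers.

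The model is that of \cite{J}. Let $\Omega=\{-1,1\}^n$, with uniform measure $\mu$. An input $\omega=\omega_0$ is propagated by
\[\omega_t=F_t(\omega)=\sign(\Theta_t\omega_{t-1}+b_t),\quad 1\le t\le T_n,\qquad f(\omega)=\sign(\theta\cdot\omega_{T_n}+b).\]
All parameters are independent. The entries of the $n\times n$ matrices $\Theta_t$ and of $\theta$ are $N(0,1)$, and the biases are $N(0,c_nn)$. Either $c_n=0$, as in \cite{JSZ}, or $1/n\le c_n\le\bar c$, as in \cite{J}. We write $\Pro$ for the law of the network and put
\[\ell_n=\log(n\wedge c_n^{-1}),\]
so that $\ell_n=\log n$ when there are no biases. For $\omega\sim\mu$, let $\omega^\ep$ be obtained by flipping each bit independently with probability $\ep$. The quenched covariance is
\[S_\ep(f)=\Cov(f(\omega),f(\omega^\ep)\mid f).\]

Our targets will be weighted majorities $h(\omega)=\sign(v\cdot\omega)$, where $v=v^{(n)}$ is a unit vector, $v\cdot\omega$ never vanishes, and
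\begin{equation}\label{eq:h}
\lim_{r\to0}\limsup_{n\to\infty}\mu(|v\cdot\omega|\le r)=0.
\end{equation}
Examples are dictators and, for odd $n$, majority. Let $\err(f)=\mu(f\ne h)$. Given independent uniform inputs $x_1,\ldots,x_N$ and $0<\beta<\infty$, the {\em posterior} is the law whose density with respect to $\Pro$ is proportional to $\exp(-\beta\,\#\{j:f(x_j)\ne h(x_j)\})$.

The bounds in \cite{JSZ,J} come from following two inputs and applying Markov's inequality. This cannot detect probabilities below $e^{-O(n)}$, since two typical inputs merge with at least that probability. Das et al.\ \cite{DGKR} show that, without biases, the outputs at up to about $n^{1/4}$ inputs are nearly independent. If the width is sent to infinity first, at fixed input dimension, the deep unbiased network becomes a uniformly random odd function \cite{MLS}, and in such limits no preference for simple functions remains \cite[Appendix C]{MRVL}. Large deviation principles for wide networks, such as \cite{MPPTT}, keep the depth and the input dimension fixed.

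The closest lower bound we know is due to Buzaglo et al.\ \cite{B}. For quantized weights, they bound the prior probability of reproducing a narrow teacher and deduce that typical interpolating networks generalize. At width $n$, their exponent and their sample size are of order at least $nT_n$. Rubin, Davidovich and Ringel \cite{RDR} bound the sample complexity from below by a large deviation probability of the prior, which for deep networks they estimate heuristically. We compute this probability on the logarithmic scale and find no dependence on depth. The constant in the answer is the following one.

\begin{lemma}\label{lem:kappa}
The function
\[H(p)=\left(\tfrac12+p\right)\log(1+2p)-p\left(1+\log\tfrac\pi2\right)\]
has a unique positive zero $\kappa$. It satisfies $0.61<\kappa<0.62$, and $H<0$ on $(0,\kappa)$. With $s=1+2\kappa$,
\begin{equation}\label{eq:s}
\tfrac12(s-1-\log s)=\kappa\log(2s/\pi).
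\end{equation}
\end{lemma}

\begin{theorem}\label{thm:main}
Suppose that $T_n/(n\log n)\to\infty$ and $\log T_n=o(n)$. Fix $0<\ep<1/2$ and $0<\delta<1-2\ep$, let $h$ satisfy (\ref{eq:h}), and let $A_n$ be either of the events $\{S_\ep(f)>\delta\}$ and $\{\Cov_\mu(f,h)>\delta\}$.
\begin{itemize}
\item[(i)] {\bf Small or no bias:} If $c_n\to0$, then
\[\lim_{n\to\infty}\frac{\log\Pro(A_n)}{n\ell_n}=-\kappa.\]

\item[(ii)] {\bf Bias of the natural order:} If $c_n=c>0$, then there is $C<\infty$ such that $e^{-Cn}\le\Pro(A_n)\le e^{-n/C}$ for large $n$.

\item[(iii)] {\bf Sharp threshold for learning:} Let $c_n\to0$ and
\[N_*=\frac{\kappa\,n\ell_n}{\log\big(2/(1+e^{-\beta})\big)}.\]
Suppose that $N/N_*\to\alpha\in(0,\infty)$, and draw $f$ from the posterior. If $\alpha<1$, then $\err(f)\to1/2$ and $S_\ep(f)\to0$ in probability. If $\alpha>1$, then $\err(f)\to0$ in probability.
\end{itemize}
\end{theorem}

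For example, without biases and for large $\beta$, majority is learned at about $0.61\,n\log_2n$ examples, whether the depth is $n^2$ or $e^{\sqrt n}$.

The depth drops out because the network need not protect a signal in every layer. It can amplify one direction for $O(\ell_n)$ layers and then collapse almost the whole cube onto two hidden states, which typical later layers keep apart. The main work is to show that nothing is cheaper. We prove that even a small collapse costs about $\kappa n\ell_n$, and that a network which avoids collapse forgets which input was which.

Some limits of the result should be noted. The lower bounds hold already for $T_n\ge\log^2n$, but we prove the upper bounds only for the stated depths, and in (ii) we obtain only the order of the exponent. Also, (i) does not extend to all the perturbations allowed in \cite{J}. If $c_n=0$ and only the first bit is flipped, it is enough for the first column of $\Theta_1$ to have entries below $n^{-1/2}/\log n$ in absolute value. This has probability $\exp(-(\frac12+o(1))n\log n)$, and $\frac12<\kappa$.

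\section{Proofs}

We drop the index $n$ from $c_n,\ell_n,T_n$ and take $n$ large throughout. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. Besides standard concentration inequalities, we use two published results.
\begin{itemize}
\item The Gaussian Brascamp--Lieb inequality, in the form \cite[Theorem 1(i)]{CDP}: if $Z\sim N(0,\Sigma)$, where $\Sigma$ has unit diagonal and $\|\Sigma\|\le\Lambda$, then for nonnegative $\psi_j$,
\begin{equation}\label{eq:BL}
\E\prod_j\psi_j(Z_j)\le\prod_j\left(\E\,\psi_j(Z_j)^\Lambda\right)^{1/\Lambda}.
\end{equation}
\item The matrix Chernoff bound \cite[Theorem 1.1]{T}: if $Y$ is a sum of independent positive semidefinite $d\times d$ matrices of norm at most $B$, and $\E Y\succeq\lambda I$, then
\begin{equation}\label{eq:MC}
\Pro(\lambda_{\min}(Y)\le\lambda/2)\le de^{-\lambda/(8B)}.
\end{equation}
\end{itemize}

The {\em overlap} of $x,y\in\Omega$ is $x\cdot y/n$. For a list of inputs, let $G_t$ be the matrix of their overlaps in layer $t$, and let $\hat G_t=(G_t+c\one\one^\top)/(1+c)$. Given the first $t$ layers,
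\begin{equation}\label{eq:G}
G_{t+1}=\frac1n\sum_{i=1}^n\xi_i\xi_i^\top,\qquad \xi_i\mbox{ i.i.d.\ copies of }\sign Z,\quad Z\sim N(0,\hat G_t).
\end{equation}
The matrix $\E\xi_i\xi_i^\top$ is obtained by applying
\[\Gamma(r)=\frac2\pi\arcsin r=\sum_{j\ {\rm odd}}\alpha_jr^j\]
to each entry of $\hat G_t$. Here $\alpha_1=2/\pi$, $\alpha_j\asymp j^{-3/2}$ and $\sum\alpha_j=1$. Also,
\begin{equation}\label{eq:Gamma}
\Gamma(r)\le0.8r\ \mbox{ on }[0,0.9],\qquad 1-\Gamma(r)\ge0.9\sqrt{1-r}\ \mbox{ on }[0,1].
\end{equation}
If $c\to0$ and $0<r\le1/2$ is fixed, Hoeffding's inequality therefore shows that the overlap $R_t$ of two inputs satisfies
\begin{equation}\label{eq:stay}
\Pro(|R_{t+1}|>r\mid R_t)\le2e^{-nr^2/200}\quad\mbox{on }\{|R_t|\le r\}.
\end{equation}
As in \cite{J}, the distance $D_t=(1-R_t)/2$ is a Markov chain, with $nD_{t+1}\sim{\rm Bin}(n,g_c(D_t))$ and $g_c(x)=\frac2\pi\arcsin\sqrt{x/(1+c)}$.

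Call $x,y$ {\em equivalent} if $x=y$, or if $c=0$ and $x=-y$. Equivalent inputs stay equivalent in all layers.

\smallskip

{\em Proof of Lemma \ref{lem:kappa}:}
We have $H(0)=0$, and $H'(p)=\log(2(1+2p)/\pi)$ is increasing and negative at $0$. Direct evaluation gives $H(0.61)<0<H(0.62)$. Equation (\ref{eq:s}) is a rearrangement of $H(\kappa)=0$.
\hfill$\Box$

\smallskip

The first lemma repeats the argument of \cite{J} in the form we need.

\begin{lemma}\label{lem:two}
(a) If $T\ge\log n$ and $\log T=o(n)$, then $\Pro(f(x)=1,f(y)=-1)$ is bounded away from zero, uniformly in $x\ne y$.

(b) If $c\to0$ and $x,y$ are inequivalent, then with probability $1-e^{-\Omega(\sqrt n)}$ we have $|R_t|\le1/3$ for all $\log n\le t\le n$.
\end{lemma}

\begin{proof}
(a) We have $g_c(x)\ge2a\sqrt x$ for a constant $a>0$. By Chernoff's bound, $D_{t+1}\ge a\sqrt{D_t}$ fails with conditional probability at most $\exp(-an\sqrt{D_t}/4)$. So with probability $1-o(1)$, $D_t$ exceeds $a^2/2$ within $O(\log\log n)$ steps and stays above that level until time $T$. Hence $\Pro(f(x)\ne f(y))$ is bounded below, and $f$ has the same law as $-f$.

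(b) Let $u_t=D_t\wedge(1-D_t)$. While the two states are inequivalent, both $g_c(D_t)$ and $1-g_c(D_t)$ are at least $\frac12\sqrt{u_t\vee n^{-1}}$. This uses $g_c(x)+g_c(1-x)\le1$ and, for $c\ge1/n$, the identity $1-g_c(1)=\frac2\pi\arctan\sqrt c$. As in (a), with $a=1/4$, we reach $u_t\ge1/20$, that is $|R_t|\le0.9$, in $O(\log\log n)$ steps. From then on $|R_{t+1}|\le0.8|R_t|+o(1)$ by (\ref{eq:Gamma}) and Hoeffding's inequality. Each step fails with probability $e^{-\Omega(\sqrt n)}$.
\end{proof}

We turn to the upper bound. The constant $\kappa$ enters as a critical moment, like the tail exponent in Kesten's theory of random linear recursions \cite{K}.

\begin{lemma}\label{lem:moment}
For $0<p<\kappa$ there is $\eta\in(0,1/2)$ with the following property. Let $\Sigma$ be an $m\times m$ correlation matrix, $m=o(n)$, such that
\[\|\Sigma\|\le\Lambda,\qquad \max_j\sum_l|\Sigma_{jl}|^3\le\eta\Lambda.\]
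Let $G$ be formed as in (\ref{eq:G}) from $Z\sim N(0,\Sigma)$. Then $\E\|G\|^{pn}\le((1-\eta)\Lambda)^{pn}$.
\end{lemma}

\begin{proof}
Fix a unit vector $y$ and put $X=\Lambda^{-1/2}\,y\cdot\sign Z$. By (\ref{eq:BL}),
\[\E e^{rX}\le\prod_j\cosh(\sqrt\Lambda\,ry_j)^{1/\Lambda}\le e^{r^2/2}.\]
Hence $\E e^{\lambda'X^2}\le(1-2\lambda')^{-1/2}$ for $0<\lambda'<1/2$.

Let $X_1=(2/(\pi\Lambda))^{1/2}\,y\cdot Z$, a Gaussian of variance at most $2/\pi$. The variables $\sign Z_j-\sqrt{2/\pi}\,Z_j$ have covariances $\Gamma(\Sigma_{jl})-\frac2\pi\Sigma_{jl}$, which are at most $|\Sigma_{jl}|^3$ in absolute value. So $\E(X-X_1)^2\le\eta$.

Take $\lambda=\pi p/(2+4p)$. Since $p<0.62$, we have $\lambda<0.44$, so the variables $e^{\lambda X^2}$ are uniformly integrable over all $\Sigma$ and $y$. It follows that
\[\E e^{\lambda X^2}\le(1-4\lambda/\pi)^{-1/2}+o_\eta(1)=\sqrt{1+2p}+o_\eta(1),\]
where $o_\eta(1)\to0$ uniformly as $\eta\to0$. Now $y^\top Gy/\Lambda$ is the average of $n$ independent copies of $X^2$, and $z^p\le(p/(e\lambda))^pe^{\lambda z}$ for $z\ge0$. Therefore
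\[\E(y^\top Gy/\Lambda)^{pn}\le\exp\big(n(H(p)+o_\eta(1))\big).\]
Finally $\|G\|\le(1-2\eta)^{-1}\max_yy^\top Gy$, with $y$ ranging over an $\eta$-net of size at most $(3/\eta)^m=e^{o(n)}$. As $H(p)<0$, any small enough $\eta$ works.
\end{proof}

\begin{lemma}\label{lem:atoms}
Let $c\to0$, fix $0<\gamma<1/10$, and let $t_1\le n^2$. Then
\[\Pro\left(\max_z\mu(F_{t_1}^{-1}(z))\ge e^{-n^{2\gamma}}\right)\le\exp\big(-(1-3\gamma-o(1))\kappa n\ell\big).\]
\end{lemma}

\begin{proof}
Fix $p<\kappa$ and take $\eta$ from Lemma \ref{lem:moment}. Put $r=\eta/4$, $A=2/\eta$ and $m=\lfloor e^{(1-3\gamma)\ell}\rfloor$, so that $cm\le1$ and $m\le n^{1-3\gamma}$.

Consider first $m$ independent uniform inputs. Let $\tau$ be the first $t$ at which an off-diagonal entry of $G_t$ exceeds $r$ in absolute value, and let $V_t=\|G_t\|\vee A$. For $t<\tau$, Lemma \ref{lem:moment} applies with $\Sigma=\hat G_t$ and $\Lambda=V_t+1$. Indeed $\|\Sigma\|\le\|G_t\|+cm\le\Lambda$, and
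\[\sum_l|\Sigma_{jl}|^3\le1+\tfrac\eta2(\Sigma^2)_{jj}\le1+\tfrac\eta2\Lambda\le\eta\Lambda.\]
Since $(1-\eta)\Lambda\le V_t$, the conditional expectation of $V_{t+1}^{pn}$ is at most $V_t^{pn}+A^{pn}$ on $\{\tau>t\}$. The lemma with $\Sigma=I$ and $\Lambda=A$ gives $\E V_0^{pn}\le2A^{pn}$. Thus $\E[V_t^{pn};\tau\ge t]\le(t+2)A^{pn}$, and for $t\le n^2$,
\begin{equation}\label{eq:spike}
\Pro(\tau\ge t,\ \|G_t\|\ge r^2m)\le m^{-pn}e^{O(n)}.
\end{equation}

To use this, we must find $m$ inputs that come together at one time, having all been apart before. Take $M=\lceil\exp(2n^{2\gamma})\rceil$ independent uniform inputs. Let $\mathcal H_t$ be the graph joining two of them if their overlap has exceeded $r$ in absolute value at some time up to $t$, with $\mathcal H_{-1}$ empty. By (\ref{eq:stay}), and Hoeffding's inequality for $t=0$, the conditional probability that $\mathcal H_t\ne\mathcal H_{t-1}$ is at most $e^{-nr^2/300}$. Hence, except with probability $e^{-\Omega(n\log^2n)}$, the graph changes at most $J=\lceil\log^2n\rceil$ times up to time $n^2$.

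Given the event in the lemma, with probability at least $1/2$ some $\frac12\exp(n^{2\gamma})$ of the inputs have the same image under $F_{t_1}$. Suppose that this happens and that there are at most $J$ changes. Let $d_t$ be one plus the maximal degree of $\mathcal H_t$. Then $d_{-1}=1$ and $d_{t_1}>(m+1)^J$, so $d_t\ge(m+1)d_{t-1}$ for some $t\le t_1$. Some vertex $x$ therefore acquires at least $md_{t-1}$ new neighbours at time $t$. Among them, choose greedily $m$ vertices that are pairwise non-adjacent in $\mathcal H_{t-1}$. These $m$ inputs have $\tau\ge t$. They also have $\|G_t\|\ge r^2m$, because $\|G_t\|$ is at least the sum of their squared overlaps with $F_t(x)$ in layer $t$.

There are at most $(n^2+1)M^m=e^{o(n)}$ choices of $t$ and of the $m$ inputs. By (\ref{eq:spike}), the probability in the lemma is at most $m^{-pn}e^{O(n)}$. Since $\ell\to\infty$, letting $p\uparrow\kappa$ finishes the proof.
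\end{proof}

The next lemma says that an input which has not merged with the others is forgotten, even by an observer who sees the hidden states of all of them.

\begin{lemma}\label{lem:forget}
Let $c\to0$, fix $0<\gamma<1/10$, and let $L=\lceil30\log n\rceil$ and $k\le n^{1-\gamma}$. If neither $x$ nor $x'$ is equivalent to any of $y_1,\ldots,y_k$, then the laws of
\[(F_L(x),F_L(y_1),\ldots,F_L(y_k))\quad\mbox{and}\quad(F_L(x'),F_L(y_1),\ldots,F_L(y_k))\]
are at total variation distance $O(n^{-\gamma/2}\log n)$.
\end{lemma}

\begin{proof}
We may assume that the $y_j$ are pairwise inequivalent. Let $P_t$ be the orthogonal projection onto the span of the $F_t(y_j)$. Generate the weights as
\[\Theta_{t+1}=\Theta'_{t+1}P_t+\Theta''_{t+1}(I-P_t),\]
with independent standard Gaussian matrices $\Theta'_t,\Theta''_t$. Put $A_t=\Theta'_{t+1}P_t$, and let $\mathcal E$ be the $\sigma$-field generated by all $\Theta'_t$ and $b_t$. The $F_t(y_j)$ are $\mathcal E$-measurable. Given $\mathcal E$, the sequence $X_t=F_t(x)$ is the Markov chain
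\begin{equation}\label{eq:chain}
X_{t+1}=\sign\left(A_tX_t+b_{t+1}+\sqrt{n(1-q_t)}\,Z_{t+1}\right),\qquad q_t=|P_tX_t|^2/n,
\end{equation}
where the $Z_t$ are independent $N(0,I_n)$. Let $\eta=10^{-4}$ and $t_0=\lceil2\log n\rceil$. We first show that, except with probability $O(n^{-\gamma/2}\log n)$, for all $t_0\le t<L$,
\begin{equation}\label{eq:env}
\|A_t\|\le1.01\sqrt n,\qquad|b_{t+1}|\le\sqrt\eta\,n,\qquad\max_i|P_te_i|^2\le n^{-\gamma}\log^2n,
\end{equation}
and $q_t\le\eta$.

The first two bounds are standard Gaussian estimates, as $k=o(n)$ and $c\to0$. Let $G_t$ be the overlap matrix of $x,y_1,\ldots,y_k$. By Lemma \ref{lem:two}(b), we may assume that the off-diagonal entries of $\hat G_t$ are at most $1/2$ in absolute value for $t\ge\log n$. For the least odd $j\ge\log_2n$, the entrywise $j$th power of $\hat G_t$ is then $\succeq\frac12I$ by diagonal dominance. All entrywise powers are positive semidefinite, so $\E\xi_i\xi_i^\top\succeq\frac12\alpha_jI\succeq2(\log n)^{-2}I$. By (\ref{eq:MC}) with $B=(k+1)/n$,
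\[\lambda_{\min}(G_t)\ge(\log n)^{-2}\qquad\mbox{for }\log n+1\le t\le L,\]
except with probability smaller than any power of $n$. This implies the third bound in (\ref{eq:env}), because $P_t=Y(Y^\top Y)^{-1}Y^\top$ for the $n\times k$ sign matrix $Y$ with columns $F_t(y_j)$. It also implies $1-q_t\ge(\log n)^{-2}$.

Let $\bar X=\E[X_{t+1}\mid\mathcal E,X_t]$. The coordinates of $X_{t+1}$ are conditionally independent, so $\E|P_{t+1}(X_{t+1}-\bar X)|^2\le k$. Given only the first $t$ layers, the coordinates of $\bar X$ are i.i.d.\ with second moment $\Gamma((q_t+c)/(1+c))$. The inequalities of Markov and Hoeffding now give
\[q_{t+1}\le\Gamma\left(\frac{q_t+c}{1+c}\right)+4n^{-\gamma/4},\]
except with probability $O(n^{-\gamma/2})$. For $t\ge\log n+1$, (\ref{eq:Gamma}) then gives $1-q_{t+1}\ge\frac12\sqrt{1-q_t}$, so $q_t\le0.9$ after $O(\log\log n)$ further steps. Thereafter $q_{t+1}\le0.8q_t+o(1)$. Thus $q_t\le\eta$ from time $t_0$ on. The same holds when the chain starts from $x'$.

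Up to the permitted error, we may therefore fix $\mathcal E$ satisfying (\ref{eq:env}) and replace (\ref{eq:chain}), for $t\ge t_0$, by
\[X_{t+1}=\sign(U_t(X_t)+Z_{t+1}),\]
where
\[U_t(\xi)=\zeta(\xi)(A_t\xi+b_{t+1}),\qquad\zeta(\xi)=\big(n-(|P_t\xi|^2\wedge\eta n)\big)^{-1/2}.\]
We show that this chain contracts gradients. Omit the index $t$. Let $\xi^i$ be $\xi$ with bit $i$ flipped, and put
\[\partial_i\psi(\xi)=\tfrac12\xi_i(\psi(\xi)-\psi(\xi^i)),\qquad\|\psi\|_*^2=\max_\xi\sum_i(\partial_i\psi(\xi))^2.\]
The matrix $\Delta$ with columns $\Delta_i=\partial_iU(\xi)$ equals
\[A\,{\rm diag}(\zeta(\xi^i))+(A\xi+b)w^\top,\qquad w_i=\partial_i\zeta(\xi).\]
Here $w=0$ unless $|P\xi|\le2\sqrt{\eta n}$. In that case $|A\xi+b|\le4\sqrt\eta\,n$, and the identity $|P\xi^i|^2-|P\xi|^2=4P_{ii}-4\xi_i(P\xi)_i$ gives
\[|w|\le2n^{-3/2}(|P\xi|+\sqrt k)\le5\sqrt\eta/n.\]
So the rank one term has norm at most $20\eta$. By (\ref{eq:env}), for every $\xi$,
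\[\|\Delta\|\le1.02,\qquad\max_i|\Delta_i|\le0.01.\]

For $\psi:\Omega\to\mathbb R$, let $\chi(u)=\E\psi(\sign(u+\sqrt{0.9}\,Z))$. Its $i$th partial derivative is $\E\,\partial_i\psi(\sign(u+\sqrt{0.9}\,Z))$ times a factor between $0$ and $\sqrt{2/(0.9\pi)}<0.85$. Hence $|\nabla\chi|\le0.85\|\psi\|_*$. One step of the chain maps $\psi$ to $\tilde\psi(\xi)=\E\chi(U(\xi)+V)$, where $V\sim N(0,0.1I)$, and
\[\partial_i\tilde\psi(\xi)=\int_0^1\E\big[\nabla\chi(U(\xi)-2r\xi_i\Delta_i+V)\cdot\Delta_i\big]\,dr.\]
The likelihood ratio for shifting $V$ by $-2r\xi_i\Delta_i$ has second moment at most $e^{40|\Delta_i|^2}\le e^{0.004}$. By the Cauchy--Schwarz inequality,
\[\sum_i(\partial_i\tilde\psi(\xi))^2\le e^{0.004}\,\E\big|\Delta^\top\nabla\chi(U(\xi)+V)\big|^2\le(0.9\|\psi\|_*)^2.\]
An indicator has $\|\psi\|_*\le\sqrt n$, and any $\psi$ has oscillation at most $2n\|\psi\|_*$. So from any two states at time $t_0$, the laws at time $L$ differ by at most $2n^{3/2}\,0.9^{L-t_0}\le1/n$ in total variation. Averaging over $\mathcal E$ proves the lemma.
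\end{proof}

\begin{proposition}\label{prop:upper}
Let $c\to0$ and $T/(n\log n)\to\infty$, and fix $d>0$. Uniformly over all functions $h':\Omega\to[-1,1]$,
\[\Pro\big(|\Cov_\mu(f,h')|>n^{-d}\big)\le\exp(-(\kappa-o(1))n\ell).\]
\end{proposition}

\begin{proof}
Fix $0<\gamma<1/10$ and let $k$ be the largest even integer below $n^{1-\gamma}/2$. Write $f_t$ for a network of depth $t$. For $\xx=(x_1,x_1',\ldots,x_k,x_k')$, let
\[\Psi_t(\xx)=\E\prod_{j=1}^k\frac{f_t(x_j)-f_t(x_j')}2.\]
For independent uniform $\omega,\omega'$ we have $\Cov_\mu(f,h')=\E[h'(\omega)(f(\omega)-f(\omega'))\mid f]$. Hence, with $\xx$ uniform,
\begin{equation}\label{eq:kth}
\E\,\Cov_\mu(f,h')^k\le2^k\,\E|\Psi_T(\xx)|.
\end{equation}

Call $\xx$ {\em blocked} if, for every $j$, one of $x_j,x_j'$ is equivalent to another entry of $\xx$. Let $B_i(\xx)$ be the probability that $F_{iL}(\xx)$ is blocked, with $L$ as in Lemma \ref{lem:forget}. We claim that
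\begin{equation}\label{eq:swap}
|\Psi_t(\xx)|\le B_i(\xx)+n^{-\gamma i/3}\qquad\mbox{for }t\ge iL.
\end{equation}
This is trivial for $i=0$, and also for blocked $\xx$, since then $B_i(\xx)=1$. Otherwise choose $j$ such that neither $x_j$ nor $x_j'$ is equivalent to another entry, and let $\sigma$ exchange these two positions. Let $K(\xx,\cdot)$ be the law of $F_L(\xx)$. With $z$ inequivalent to all entries, apply Lemma \ref{lem:forget} along
\[(x_j,x_j')\to(z,x_j')\to(z,x_j)\to(x_j',x_j).\]
This gives $\frac12\sum_\yy|K(\xx,\yy)-K(\xx,\sigma\yy)|\le n^{-\gamma/3}$. Since $\Psi_t(\sigma\yy)=-\Psi_t(\yy)$,
\[\Psi_{t+L}(\xx)=\frac12\sum_\yy\big(K(\xx,\yy)-K(\xx,\sigma\yy)\big)\Psi_t(\yy).\]
Insert (\ref{eq:swap}) on the right. Its second term contributes at most $n^{-\gamma(i+1)/3}$. Its first term contributes at most $\sum_\yy K(\xx,\yy)B_i(\yy)=B_{i+1}(\xx)$, because $B_i$ is invariant under $\sigma$. This proves (\ref{eq:swap}) by induction.

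Take $i=\lfloor(T\wedge n^2)/L\rfloor$, so that $n^{-\gamma i/3}\le e^{-n\log n}$. In a blocked list, at least $k/2$ entries are equivalent to an earlier entry. Given a map $F_{iL}$ whose fibres all have measure below $e^{-n^{2\gamma}}$, the image of a uniform $\xx$ is therefore blocked with probability at most
\[4^k\big(4ke^{-n^{2\gamma}}\big)^{k/2}\le e^{-n^{1+\gamma}/5}.\]
By Lemma \ref{lem:atoms}, $\E|\Psi_T(\xx)|\le\exp(-(1-3\gamma-o(1))\kappa n\ell)$. Apply Markov's inequality to (\ref{eq:kth}), note that $(2n^d)^k=e^{o(n)}$, and let $\gamma\to0$.
\end{proof}

For the lower bound we construct a new law $\tilde\Pro$ of the first layers, one layer at a time. Its {\em cost} is its relative entropy with respect to $\Pro$, which adds over layers by the chain rule. Shifting an $N(0,\sigma^2)$ variable by $a$ costs $a^2/(2\sigma^2)$, multiplying its variance by $s$ costs $\frac12(s-1-\log s)$, and conditioning on an event of probability $p$ costs $\log(1/p)$. For every event $E$, the data processing inequality gives
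\begin{equation}\label{eq:entropy}
-\log\Pro(E)\le({\rm cost}+\log2)/\tilde\Pro(E).
\end{equation}

Say that layer $t$ is {\em $(D,p)$-good} if there are $y^+,y^-\in\{-1,1\}^{n-1}$, determined by the first $t$ layers, such that the following has $\tilde\Pro\times\mu$-probability at least $1-p$: the first coordinate of $\omega_t$ is $h(\omega)$, and its other coordinates differ from $y^{h(\omega)}$ in at most $Dn$ places.

Inflating the variance in one direction, as we do next, is one of the feature learning patterns considered in \cite{RDR}.

\begin{lemma}\label{lem:amplify}
For every fixed $\delta_1>0$, a $(\delta_1,\delta_1)$-good layer can be produced within $O(\log n)$ layers. The cost is $O(n)$ if $c>0$ is fixed, and $(\kappa+o(1))n\ell$ if $c\to0$.
\end{lemma}

\begin{proof}
For fixed $c$, shift the first row of $\Theta_1$ by $B\sqrt n\,v$ and the biases of the other neurons by $B\sqrt n$. By (\ref{eq:h}), the first layer is good with $y^\pm=\one$ when $B$ is a large constant.

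Now let $c\to0$. Put $\iota=1$ if $cn\ge\log n$, and $\iota=0$ otherwise. In the first layer, shift every row by $B^2v$ and every bias by $\iota\sqrt{cn}$, at cost $O(n)$. Let $u_1=\one/\sqrt n$ and $\phi(z)=\E\sign(z+Z)$, where $Z\sim N(0,1)$. Given $\omega$, the variable $a_1=u_1\cdot\omega_1$ has variance at most $1$ and mean
\[\sqrt n\,\phi\left(\frac{\iota\sqrt{cn}+B^2v\cdot\omega}{\sqrt{n(1+c)}}\right).\]
Let $\bar a_1$ be the value of this expression at $v\cdot\omega=0$, so that $\bar a_1=\iota(1+o(1))\sqrt{2cn/\pi}$. By (\ref{eq:h}) and Chebyshev's inequality,
\begin{equation}\label{eq:start}
B\le h(\omega)(a_1-\bar a_1)\le B^3
\end{equation}
with probability as close to $1$ as we like, when $B$ is large.

Let $s=1+2\kappa$, $\rho=\sqrt{2s/(\pi(1+c))}>1.1$ and $a_*=\bar a_1+B^3$. For a small absolute constant $\eta$, let $j$ be the largest integer with $\rho^ja_*\le\eta\sqrt n$. For $t=1,\ldots,j$, change only the variance of $\Theta_{t+1}u_t$, setting
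\[\Theta_{t+1}u_t=\sqrt s\,\bg_t,\qquad\bg_t\sim N(0,I_n),\qquad u_{t+1}=\bg_t/|\bg_t|.\]
For both values of $\iota$ we have $\log(n/a_*^2)\sim\ell$, so $j\sim\ell/\log(2s/\pi)$. By (\ref{eq:s}), these layers cost $(\kappa+o(1))n\ell$.

Condition on the $\bg_t$. With probability $1-o(1)$, they all satisfy $||\bg_t|^2-n|\le n^{2/3}$ and $\sum_i\bg_t(i)^4\le4n$. Assume this; otherwise leave the next layer unchanged. Put $a_t=u_t\cdot\omega_t$. Given $\omega_t$, the coordinates of $\omega_{t+1}$ are independent. Hence $a_{t+1}=\psi_t(a_t)+\nu_t$, where $\E\nu_t^2\le1$ and
\[\psi_t(a)=\sum_i\frac{\bg_t(i)}{|\bg_t|}\,\phi\left(\frac{\sqrt s\,\bg_t(i)\,a}{\sqrt{n(1+c)-a^2}}\right).\]
We have $\psi_t(0)=0$, and since $\phi'(z)=\sqrt{2/\pi}\,e^{-z^2/2}$,
\begin{equation}\label{eq:slope}
\psi_t'(a)=\rho\big(1+O(n^{-1/3}+a^2/n)\big)\qquad\mbox{for }|a|\le\sqrt n/2.
\end{equation}
Define $\bar a_{t+1}=\psi_t(\bar a_t)$. With probability $1-O(1/B)$ we have $\sum_t\rho^{-t}|\nu_t|\le B/8$. On this event and (\ref{eq:start}), we claim that for $0\le t\le j$,
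\begin{equation}\label{eq:track}
\tfrac12\bar a_1\le\rho^{-t}\bar a_{t+1}\le2\bar a_1,\qquad\tfrac14B\le\rho^{-t}h(\omega)(a_{t+1}-\bar a_{t+1})\le4B^3.
\end{equation}
Indeed, as long as these bounds hold, $|a_{t+1}|$ and $\bar a_{t+1}$ are at most $4\rho^ta_*$, so the relative errors in (\ref{eq:slope}) sum to $O(\eta^2)+o(1)$. For small $\eta$, every product of consecutive slopes is then within a factor $2$ of the corresponding power of $\rho$. The mean value theorem gives (\ref{eq:track}) at the next step, the noise contributing at most $2\sum_t\rho^{-t}|\nu_t|\le B/4$. The first bound in (\ref{eq:track}) does not depend on $\omega$ or on the noise.

Write $u,a,\bar a$ for the values in layer $j+1$. In layer $j+2$, shift the weights of the first neuron by $\sqrt n\rho^{-j}u$ and its bias by $-\sqrt n\rho^{-j}\bar a$. This costs $O(n)$, because $(\rho^{-j}\bar a)^2\le4cn$. The input to this neuron is
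\[\sqrt n\big(\rho^{-j}(a-\bar a)+\sqrt{1+c}\,Z\big),\]
so for large $B$ it outputs $h(\omega)$ with probability close to $1$.

By (\ref{eq:track}), $|a|\ge\eta\sqrt n/(8B^2)$. The sign of $a$ is $+1$ if $\iota=1$, since then $\bar a_1\to\infty$, and it is $h(\omega)$ if $\iota=0$. Shift every other row by $B'u$, at cost $O(n)$. For a large enough constant $B'$, each of these neurons outputs $\sign a$ with probability close to $1$. By Markov's inequality the layer is $(\delta_1,\delta_1)$-good, with $y^\pm=\one$ if $\iota=1$ and $y^\pm=\pm\one$ if $\iota=0$.
\end{proof}

\begin{lemma}\label{lem:freeze}
For small enough $\delta_1$, a $(\delta_1,\delta_1)$-good layer can be turned into a $(0,3\delta_1)$-good one with $O(\log\log n)$ further layers, at cost $O(n)$.
\end{lemma}

\begin{proof}
We show that for $1/n\le D\le\delta_1$, a $(D,p)$-good layer can be followed by a $(D^2,p+D)$-good one at cost $O(D^{1/4}n)$. Iterating this until $D<1/n$ proves the lemma.

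A neuron can be written as $x\mapsto\sign(w\cdot\hat x)$, where $w\sim N(0,I_{n+1})$ and $\hat x=(x,\sqrt{cn})/\sqrt{n(1+c)}$. Let $e^\pm$ be the vector $\hat x$ for $x=(0,y^\pm)$, and let $\tau=D^{1/4}$.

Condition each neuron $i\ge2$ on $|w\cdot e^+|\wedge|w\cdot e^-|\ge\tau$, an event of probability at least $1-2\tau$. Its entries in the new vectors $y^\pm$ are $\sign(w\cdot e^\pm)$. Condition the first neuron on two independent events: $w(1)\ge3\tau\sqrt{n(1+c)}$, and the projection of $w$ onto the span of $e^+,e^-$ has norm at most $\tau$. The total cost is $O(\tau n+\tau^2n+\log(1/\tau))=O(\tau n)$.

Let $x=(\sigma,x')$, where $x'$ differs from $y^\sigma$ in at most $Dn$ places. Then $|\hat x-e^\sigma|^2\le5D$. A neuron $i\ge2$ disagrees with $\sign(w\cdot e^\sigma)$ only if $|w\cdot(\hat x-e^\sigma)|\ge\tau$, which has conditional probability at most $4e^{-\tau^2/(10D)}$.

For the first neuron, $\sigma w\cdot\hat x$ is a sum of three terms. The one from $w(1)$ is at least $3\tau$, the one from the projection is at least $-\tau$, and the remaining one is a centred Gaussian of variance at most $4D$. So the same error bound applies. By Markov's inequality, the probability that the first neuron or more than $D^2n$ of the others err is at most $4(1+D^{-2})e^{-1/(10\sqrt D)}$. This is at most $D$ for small $\delta_1$.
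\end{proof}

\begin{proposition}\label{prop:lower}
Let $T\ge\log^2n$ and $\log T=o(n)$, and fix $\delta'>0$. Then $\Pro(\err(f)\le\delta')$ is at least $\exp(-(\kappa+o(1))n\ell)$ if $c\to0$, and at least $e^{-O(n)}$ if $c>0$ is fixed.
\end{proposition}

\begin{proof}
Lemmas \ref{lem:amplify} and \ref{lem:freeze} give a $(0,3\delta_1)$-good layer at a deterministic depth $t=O(\log n)$. Let $E$ be the event that there are distinct $z^+,z^-\in\Omega$ with $\mu(F_t(\omega)\ne z^{h(\omega)})\le\delta'$. Then $\tilde\Pro(E)\ge1-3\delta_1/\delta'$, and (\ref{eq:entropy}) bounds $\Pro(E)$ from below. Under $\Pro$, the rest of the network is independent of $F_t$. By Lemma \ref{lem:two}(a), it sends $z^\pm$ to $\pm1$ with probability bounded away from zero. The proposition follows on taking $\delta_1$ small, and for $c\to0$ letting $\delta_1\to0$ after $n\to\infty$.
\end{proof}

{\em Proof of Theorem \ref{thm:main}:}
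Since $h$ is odd, $\Cov_\mu(f,h)=1-2\err(f)$. A dictator has $S_\ep=1-2\ep$, and $S_\ep$ is uniformly continuous for the distance $\mu(f\ne f')$. So Proposition \ref{prop:lower} gives the lower bounds in (i) and (ii).

For the upper bound in (i), the event $\{\Cov_\mu(f,h)>\delta\}$ is covered by Proposition \ref{prop:upper}. For the other event, use the Fourier expansion
\[S_\ep(f)=\sum_{I\ne\emptyset}(1-2\ep)^{|I|}\hat f(I)^2,\]
and choose an integer $d$ with $(1-2\ep)^d<\delta/2$. If $S_\ep(f)>\delta$, then $|\hat f(I)|>n^{-d}$ for some $I$ with $1\le|I|\le d$. Apply Proposition \ref{prop:upper} to these at most $n^d$ characters. This proves (i).

For the upper bound in (ii), let $v_c\le1/2$ be the positive fixed point of $g_c$. By \cite[Lemma 1.1]{J}, $g_c(x)-x$ is positive on $(0,v_c)$ and negative on $(v_c,1)$. Strict concavity on $[0,1/2]$ gives $g_c'(v_c)<1$, so $g_c'\le a<1$ on a small interval around $v_c$. Start two copies of the distance chain in $[\ep/2,3/4]$ and couple their binomial steps monotonically. By Hoeffding's inequality, both enter the interval in $O(1)$ steps and stay there until time $n$, except with probability $e^{-\Omega(n)}$. After these first steps, and up to time $n$,
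\[\E|D_{t+1}-D'_{t+1}|=\E|g_c(D_t)-g_c(D'_t)|\le a\,\E|D_t-D'_t|+e^{-\Omega(n)}.\]
The copies thus agree from time $n$ on, except with probability $e^{-\Omega(n)}$. Hence $Q(x,y)=\E f(x)f(y)$ is constant up to $e^{-\Omega(n)}$ over pairs at distance in $[\ep/2,3/4]$. For independent uniform $\omega,\omega'$, it follows that
\[\E S_\ep(f)=\E Q(\omega,\omega^\ep)-\E Q(\omega,\omega')\quad\mbox{and}\quad\E\,\Cov_\mu(f,h)^2=\E[h(\omega)h(\omega')Q(\omega,\omega')]\]
are both at most $e^{-\Omega(n)}$. As $S_\ep\ge0$, Markov's inequality proves (ii).

For (iii), let $z=(1+e^{-\beta})/2$, so that $z^{N_*}=e^{-\kappa n\ell}$. The posterior probability of an event $E$ is $W(E)/W$, where
\[W(E)=\E\Big[1_E\prod_{j=1}^N\big(z+(1-z)f(x_j)h(x_j)\big)\,\Big|\,x_1,\ldots,x_N\Big]\]
and $W$ is the value for the sure event. For fixed $f$, the mean of the product over the sample is $(z+(1-z)\Cov_\mu(f,h))^N$. Changing one $x_j$ changes $\log W$ by at most $\beta$, so the bounded differences inequality gives
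\begin{equation}\label{eq:conc}
\Pro(|\log W-\E\log W|>rN)\le2e^{-2r^2N/\beta^2}.
\end{equation}

Let $\alpha>1$. By Jensen's inequality, $\E\log W\ge\log\Pro(\err(f)\le\delta')-\beta\delta'N$ for every $\delta'>0$. So Proposition \ref{prop:lower} and (\ref{eq:conc}) give $W\ge z^{N_*}e^{-o(N)}$ with probability tending to one. Splitting according to whether $|\Cov_\mu(f,h)|\le1/n$, Proposition \ref{prop:upper} gives, for each $\delta'>0$,
\[\E W(\err>\delta')\le\big(z^N+z^{N_*}(1-2(1-z)\delta')^N\big)e^{o(N)}.\]
Both terms are exponentially smaller than $z^{N_*}$. Hence $\err(f)\to0$ in probability.

Let $\alpha<1$. We combine a second moment bound with (\ref{eq:conc}), a device due to Frieze \cite{F}. By (\ref{eq:stay}) and $\log T=o(n)$, two independent uniform inputs have overlap tending to $0$ in probability in layer $T$. Hence $\E(\E_\mu f)^2\to0$. Choose $r_n\to0$ so that
\[E_0=\{|\E_\mu f|\le r_n,\ |\Cov_\mu(f,h)|\le1/n\}\]
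has probability tending to one. Then $\E W(E_0)=z^Ne^{o(N)}$.

For two independent networks $f,f'$ in $E_0$, the quantity
\[\E_\mu\big[(z+(1-z)fh)(z+(1-z)f'h)\big]\]
is always at most $z+o(1)$, and it equals $z^2+o(1)$ if $|\Cov_\mu(f,f')|\le1/n$. By Proposition \ref{prop:upper} with $h'=f'$, this condition fails with probability at most $z^{N_*}e^{o(N)}$. As $N\le N_*$, we get $\E W(E_0)^2\le z^{2N}e^{o(N)}$. The Paley--Zygmund inequality now shows that $W\ge z^Ne^{-o(N)}$ with probability at least $e^{-o(N)}$. By (\ref{eq:conc}), such a bound holds with probability tending to one.

Finally, fix $\delta'>0$ and let $E$ be the event that $|\Cov_\mu(f,h)|>\delta'$ or $S_\ep(f)>\delta'$. Then $W(E)\le\Pro(E)\le z^{N_*}e^{o(N)}$ by Proposition \ref{prop:upper} and (i). With probability tending to one, the posterior probability of $E$ is therefore at most $z^{N_*-N}e^{o(N)}\to0$. This proves (iii).
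\hfill$\Box$

\end{document}
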